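\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\hA}{\widehat{\mathcal{A}}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\tail}{\overline{\Phi}}
\newcommand{\FDP}{\mathrm{FDP}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\arccosh}{arccosh}
\newcommand{\result}[1]{\par\vskip.15in\noindent{\bf #1 :}\ }

\begin{document}

\title{How far can pre-conditioning go? An exact false discovery
threshold for factor designs with Gaussian coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Paul, Bair, Hastie and Tibshirani proved that the pre-conditioned LASSO
selects the right features under a latent variable model for the outcome.
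They also tried it in a neutral setting, where a block of $q$ correlated
features has independent Gaussian coefficients. We find the limit of all
selection methods in that setting, for Gaussian factor designs with delocalized
loadings, $n$ proportional to $q$, and a fixed signal-to-noise ratio. Suppose
that the false discovery proportion must be at most $\alpha$ with probability
tending to one, whatever the coefficients are. Then the threshold for finding
all the relevant features is
\[
\alpha_q^*=\Big(\frac{\pi\sqrt{1-\rho^2}\,\arccosh(1/\rho)}{\log q}\Big)^{1/2},
\]
where $\rho q$ is asymptotically the degrees of freedom of the optimal ridge
fit. Below the threshold we find the exact fraction that can be selected. The
lower bound comes from a second model, indistinguishable from the first, in
which a fraction nearly $\alpha_q^*$ of the block is irrelevant. A procedure
tuned to the signal-to-noise ratio attains the bound when the block and its
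factor space are known. It also does so when they are unknown, if the factors
are strong and $\log p=o(n)$. The results allow $q>n$.
\end{abstract}

\section{Introduction}

In this paper we study how far the guarantees for pre-conditioning can be
extended beyond the model for which they were proved. Paul et al.\ (2008),
hereafter PBHT, replace the outcome by its fit from supervised principal
components (Bair et al., 2006) and then run the LASSO. Their Theorem 1 says that
no irrelevant feature is selected, and their Theorem 2 that every relevant one
is, with probability tending to one. Both assume, among other things, that the
outcome is related to the features only through a few latent factors.

Their Example 3 drops this assumption. The features still have a factor
structure, but the $q$ correlated ones receive independent Gaussian
coefficients, and $n$ is comparable to $q$. In the simulation, pre-conditioning
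doubles the number of relevant features in the largest fitted model, yet it
misses about half of them. We ask what any method can achieve there, if it must
\begin{description}
\item{(a)} keep the proportion of irrelevant features among those selected at
most $\alpha$, with probability tending to one, for \emph{every} coefficient
vector, and
\item{(b)} find the relevant features when the coefficients are Gaussian.
\end{description}
With $\alpha=0$ these are the conclusions of the two theorems of PBHT.

We work with Gaussian factor designs having delocalized loadings, and let
$q\to\infty$ with $n/q$ converging and the signal-to-noise ratio fixed. If
$\alpha/\alpha_q^*\to x$, no method satisfying (a) finds more than an explicit
fraction $\Psi(x)$ of the relevant features, and $\Psi(x)<1$ for $x<1$. This
covers every pre-conditioner followed by every selection step. We also give a
procedure that satisfies (a), attains $\Psi(x)$, and selects exactly the relevant
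set when $x>1$. It takes the signal-to-noise ratio as a tuning constant, and it
needs the factor structure to be known or strong enough to estimate.

Selection with $n$ proportional to the dimension has mostly been studied at a
fixed error level. Su et al.\ (2017) found the trade-off between true and false
discoveries along the LASSO path, and Wang et al.\ (2020) compared two-stage
rules, including thresholded ridge regression. Ahn et al.\ (2022) paired a
frequentist error guarantee with power under a prior, as we do. In our problem
the critical level tends to zero. It is set by the number of zero coefficients
that the data \emph{cannot rule out}, a one-sided inference problem in the sense
of Donoho (1988).

The closest earlier work therefore concerns the proportion of zero means in a
Gaussian sequence. Cai et al.\ (2007), Jin (2008), Cai and Jin (2010) and Brennan
et al.\ (2020) give estimators, confidence bounds and rates. Carpentier and
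Verzelen (2019) determine the minimax separation for testing sparsity up to
constant factors, and Carpentier and Verzelen (2021) study the regression
version. To our knowledge the constant in $\alpha_q^*$ is new even in the
sequence model. There it is strictly smaller than the one given by the Fourier
statistic of that literature (Corollary 2).

Several of our tools are borrowed. Lower bounds by moment matching go back to
Lepski et al.\ (1999) and Cai and Low (2011). Wu and Verd\'u (2010) used Gauss
quadrature to imitate a Gaussian input to a Gaussian channel. Rescaled
Gauss--Hermite rules appear in Karvonen and S\"arkk\"a (2019) and Karvonen et al.\
(2021). The noise level of a regularized estimate is read from its residuals in
Bayati et al.\ (2013) and Bellec and Zhang (2023). We add two ingredients. One is
a rescaling at which a quadrature prior and an unbiased statistic give the same
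constant (Lemmas 1 and 3). The other is a comparison inequality that carries the
lower bound from independent observations to regression without changing that
constant (Lemma 2).

Section 2 sets up the problem. Section 3 gives the assumptions, the procedure
and the results, and Section 4 lists what remains open. Proofs are in the
Appendix.

\section{The neutral setting}

\subsection{Model for $\bX$}

The design $\bX$ is $n\times p$. A set $\cD$ of $q$ columns follows the noisy
factor model
\begin{equation}\label{eq:X}
\bX_\cD=\mathbf{V}W^T+\mathbf{E},
\end{equation}
where $W$ is a fixed $q\times K$ matrix with rows $w_j$. The entries of
$\mathbf{V}$, $\mathbf{E}$ and the remaining columns $\bX_{\cD^c}$ are
independent $N(0,1)$. Let $\Pi$ be the orthogonal projection of $\R^q$ onto the
column space of $W$.

\subsection{Model for $Y$}

We assume only that $Y=\bX\theta+\sigma\varepsilon$, with
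$\varepsilon\sim N(0,I_n)$ independent of $\bX$. The relevant set is
$\cA=\{j:\theta_j\ne0\}$. A \emph{rule} is a possibly randomized map from
$(\bX,Y)$ to a set $\hA$ of features. Its false discovery proportion is
$\FDP=|\hA\setminus\cA|/\max(|\hA|,1)$. We call the rule \emph{valid at level
$\alpha_q$} if
\[
\sup_{\theta\in\R^p,\ \sigma>0}\PP_{\theta,\sigma}(\FDP>\alpha_q)\to0 .
\]

Power is measured under the \emph{reference model} $\PP_*$, in which $\sigma$ is
fixed and
\begin{equation}\label{eq:ref}
\theta_\cD\sim N(0,\tau^2I_q/q),\qquad \theta_{\cD^c}=0,
\end{equation}
independently of $\bX$ and $\varepsilon$. Under $\PP_*$ we have $\cA=\cD$. The
rule that always reports $\cD$ is then correct, but it is not valid at any level
bounded away from one, since it never checks that these features affect the
outcome.

Let $n/q\to\delta$, and let $\lambda=\sigma^2/\tau^2$ be the noise-to-signal ratio
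of the reference model. Define
\begin{equation}\label{eq:rho}
\rho=\tfrac12\Big(1+\lambda+\delta-\sqrt{(1+\lambda+\delta)^2-4\delta}\Big).
\end{equation}
This is the root in $(0,\min(1,\delta))$ of $\lambda\rho=(\delta-\rho)(1-\rho)$.
We use three equivalent parameters,
\begin{equation}\label{eq:tsk}
t^2=\frac{\rho}{1-\rho},\qquad \cosh s=\frac1\rho=1+\frac1{t^2},\qquad
k=\coth s=\frac1{\sqrt{1-\rho^2}},
\end{equation}
with $t,s>0$. Writing $L=\log q$, we have $\alpha_q^*=\sqrt{\pi s/(kL)}$.

Let $\tail$ be the standard normal upper tail. Define $\Psi$ on $(0,1]$ by
\begin{equation}\label{eq:Psi}
\Psi\left(\frac{\tail(z)}{\tail(z\sqrt{1-\rho})}\right)=2\tail(z\sqrt{1-\rho}),
\qquad z\ge0 .
\end{equation}
Put $\Psi(0)=0$, and $\Psi(x)=1$ for $x\ge1$. The ratio in (\ref{eq:Psi})
decreases strictly from 1 to 0, so $\Psi$ is an increasing bijection of $[0,1]$.
We write $\Psi^{-1}$ for the inverse of this bijection.

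\subsection{Example}

Example 3 of PBHT has $n=50$, $p=1000$, $q=40$, correlation $0.5$ within the
block, $N(0,1)$ coefficients and $\sigma=5$. After the block is multiplied by
$\sqrt2$, it has the form (\ref{eq:X}), (\ref{eq:ref}) with $K=1$, $w_j=1$ and
$\tau^2=20$. Thus $\delta=\lambda=1.25$ and $\rho\approx0.404$. If the example
grows with these ratios fixed, then $\alpha_q^*\approx2.12/\sqrt{\log q}$. This is
a first-order limit, and it says nothing numerical about $q=40$.

\section{Asymptotic analysis}

\subsection{Assumptions}

\begin{itemize}
\item[{\bf A1}] $q\to\infty$ and $n/q\to\delta\in(0,\infty)$. The number $K\ge0$
and the reference values $\sigma,\tau>0$ are fixed. The dimension $p\ge q$ is
arbitrary.
\item[{\bf A2}] $W$ has rank $K$, and $\max_j\Pi_{jj}\le C_0/q$ for a fixed $C_0$.
\item[{\bf A3}] $K\ge1$ and $\log p=o(n)$. For fixed $c_1,C_1>0$, we have
$c_1\le\|w_j\|\le C_1$ for all $j\in\cD$ and $W^TW\succeq c_1qI_K$.
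\end{itemize}
Condition {\bf A2} does not restrict the strength of the factors. It allows
bounded eigenvalues, as in the theory of PBHT, and eigenvalues of order $q$, as
in their simulations. The choice $K=0$, $p=q$ is the standard Gaussian design.
Condition {\bf A3} is used only in Proposition 1, to estimate $\cD$ and $\Pi$.

\subsection{Algorithm}

The procedure first bounds the proportion of zero coefficients in the block, and
then uses that bound to set a threshold.

Let $G\sim N(0,1)$, and let $h_0,h_1,\ldots$ be the orthonormal polynomials of its
law. Put
\[
\Lambda_N=\Big(\sum_{l\le N}h_l(0)^2\Big)^{-1},\qquad
Q_N(u)=\Lambda_N\sum_{l\le N}h_l(0)h_l(u).
\]
Then $Q_N(0)=1$ and $\E Q_N(G)^2=\Lambda_N$. Since $h_{2i+1}(0)=0$ and
$h_{2i}(0)^2=\binom{2i}{i}4^{-i}$, we have $\Lambda_N\sim\sqrt{\pi/(2N)}$. For any
$t>0$, with $s$ and $k$ as in (\ref{eq:tsk}), define
\begin{equation}\label{eq:Fg}
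F(x)=e^{-(k-1)x^2/2}\,Q_N(\sqrt k\,x)^2,\qquad
g(z)=\E\,F\Big(\frac{z+\mathrm{i}G}{t}\Big).
\end{equation}
The function $F$ is nonnegative and equals one at zero. We shall see that $g$
estimates it without bias from a noisy observation.

Let the columns of $U_0$ and $U$ be orthonormal bases of the range and the kernel
of $\Pi$. The inputs are $\cD$, $\Pi$, the level $\alpha_q$, and the constants
$\lambda$ and $t$ of the reference model.

\begin{itemize}
\item[{\bf Step 1}] Regress $Y$ on the $K$ principal components $T=\bX_\cD U_0$,
and call the coefficient $\hat\gamma$. Let $P$, a function of $T$, have $n-K$
orthonormal rows with $PT=0$. Put $y=PY$ and $A=P\bX_\cD U/\sqrt q$.

\item[{\bf Step 2}] Put $M=(AA^T+\lambda I)^{-1}$ and $\tilde y=My$. Form the
standardized ridge coefficients
\[
Z=(1+q^{-1/4})\,\frac{UA^T\tilde y}{\hat\sigma},\qquad
\hat\sigma^2=\frac{\|\tilde y\|^2\,\tr(M^2AA^T)}{q\,\tr(M^2)},
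\]
and $\hat t=(\|Z\|^2/q-1)_+^{1/2}$. Return the empty set unless
$t/2\le\hat t\le2t$ and $\|\hat\gamma\|\le L\|y\|/q$.

\item[{\bf Step 3}] Construct $g$ from (\ref{eq:Fg}), using $\hat t$, the
corresponding $\hat s$ and $\hat k$, and
$N=\lfloor(L-10\log L)/(2\hat s)\rfloor$. With $\kappa=L^4/q$ and
$\tilde g=g+\kappa g^2$, put
\begin{equation}\label{eq:pihat}
\hat\pi_0=\frac1q\sum_{j\in\cD}\tilde g(Z_j)+2L^{-2}.
\end{equation}

\item[{\bf Step 4}] Among the sets $S_z=\{j\in\cD:|Z_j|\ge z\}$, $z\ge0$, return
the largest one for which $q\{2\hat\pi_0\tail(z)+L^{-2}\}\le\alpha_q|S_z|$. Return
the empty set if there is none.
\end{itemize}

The rule is defined for all large $q$. Step 4 is essentially the rule of Benjamini
and Hochberg (1995) with an estimated null proportion, as in Storey (2002). Note
that Step 1 removes the principal component fit, which is the part of the outcome
that PBHT retain. Under (\ref{eq:ref}) that fit concerns only $K$ of the $q$
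directions of $\theta_\cD$.

\subsection{Limits of variable selection}

The first result is the construction behind the lower bound. In Theorems 1 and 2
the rule may know $\cD$, $W$, $\sigma$ and $\tau$.

\result{Theorem 1} Suppose that {\bf A1}--{\bf A2} hold, and fix $\eta\in(0,1)$.
There is a distribution for $\theta$, independent of $(\bX,\varepsilon)$ and with
$\theta_{\cD^c}=0$, such that the resulting model $\PP_\eta$, with the reference
value of $\sigma$, has two properties.
\begin{itemize}
\item[(i)] The total variation distance between the laws of $(\bX,Y)$ under
$\PP_\eta$ and $\PP_*$ tends to zero.
\item[(ii)] For every rule and every $u\in(0,1]$,
\[
\PP_\eta\big(|\hA\cap\cD|\ge uq,\ \ \FDP\le(1-\eta)\Psi^{-1}(u)\,\alpha_q^*\big)\to0 .
\]
\end{itemize}

\result{Theorem 2} Suppose that {\bf A1}--{\bf A2} hold and
$\alpha_q/\alpha_q^*\to x\in[0,1)$. Every rule that is valid at level $\alpha_q$
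satisfies, for each $\epsilon>0$,
\[
\PP_*\big(|\hA\cap\cA|\ge(\Psi(x)+\epsilon)q\big)\to0 .
\]

\result{Theorem 3} Suppose that {\bf A1}--{\bf A2} hold, and let $\hA$ be given by
Steps 1--4, with $\cD$, $\Pi$, $\lambda$ and $t$ supplied. For any levels
$\alpha_q\ge0$,
\begin{equation}\label{eq:valid}
\sup_{\theta\in\R^p,\ \sigma>0}\PP_{\theta,\sigma}(\FDP>\alpha_q)=O(1/q).
\end{equation}
If $\alpha_q/\alpha_q^*\to x\in(0,\infty]$, then
$\PP_*(|\hA\cap\cA|\ge(\Psi(x)-\epsilon)q)\to1$ for each $\epsilon>0$. If $x>1$,
then $\PP_*(\hA=\cA)\to1$.

\result{Proposition 1} If {\bf A3} also holds, then $\cD$ and $\Pi$ can be replaced
by estimates computed from $\bX$. Theorem 3 remains true with $O(1/\log q)$ on the
right of (\ref{eq:valid}).

\vskip.15in
Theorems 2 and 3 identify $\Psi(x)$ as the best attainable fraction. They rest on
three lemmas. The first gives a distribution with an atom at zero that is hard to
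tell from $N(0,1)$ after noise is added.

\result{Lemma 1} Fix $\rho\in(0,1)$ and $\eta>0$. There are symmetric, finitely
supported probability measures $\nu_q$, with
$\nu_q(\{0\})\sim\alpha_q^*/\sqrt{1+\eta}$, for which
\[
\chi(r)=\Big\{\sum_{l\ge1}r^l\Big(\int h_l\,d\nu_q\Big)^2\Big\}^{1/2}
\]
tends to zero for each $r\in(0,1)$. Moreover there are $0<r_0<\rho<r_1<1$ such that
\begin{equation}\label{eq:chi}
q\,\chi(r_1)^2\to0\qquad\mbox{and}\qquad q\,\chi(r_0)\to0 .
\end{equation}

\vskip.1in
With independent observations only the first limit in (\ref{eq:chi}) would be
needed. The second controls the interaction between coordinates in a regression.
Call a sequence of matrices $A$ with $q$ columns \emph{regular} if
$R=A^T(AA^T+\lambda I)^{-1}A$ satisfies $\limsup\|R\|<1$ and the following holds.
For each $\epsilon>0$ there is $c>0$ such that, for large $q$,
\[
\|R_{SS}-\rho I\|\le\epsilon\qquad\mbox{whenever }|S|\le cq .
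\]
Matrix norms are operator norms unless marked otherwise.

\result{Lemma 2} Fix $\lambda>0$ and $\rho\in(0,1)$, and let $A$ be regular. Let
$P_0^J$ and $P_1^J$ be the laws of $A\xi+\sqrt\lambda\,\varepsilon$ when $\xi_J=0$
and the other coordinates of $\xi$ are i.i.d.\ from $N(0,1)$ and from $\nu_q$,
respectively. Then $\max_{|J|\le2}\mathrm{TV}(P_0^J,P_1^J)\to0$.

\result{Lemma 3} The functions in (\ref{eq:Fg}) are real on $\R$ and satisfy
\[
\E\,g(tx+G)=F(x)\ge\max(0,\,1-CN^2|x|),\qquad \E F(G)=\Lambda_N/\sqrt k,
\]
\[
\sup_{z\in\R}\,(|g(z)|+|g'(z)|)\le C\sqrt N\,e^{2sN},\qquad
\E\,g(\sqrt{1+t^2}\,G)^2\le CNe^{2sN}.
\]
The constant $C$ is uniform over $N\ge1$, $x\in\R$, and $t$ in a compact subset of
$(0,\infty)$.

\subsection{Consequences}

The threshold is the same when errors are measured by their expectation.

\result{Corollary 1} Suppose that {\bf A1}--{\bf A2} hold. If a rule has
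$\sup_{\theta,\sigma}\E\,\FDP\le x\alpha_q^*$ for a fixed $x<1$, then
$\limsup\PP_*(\hA\supseteq\cA)\le x$. For fixed $x>1$ there is a rule, with the
inputs of Theorem 3, that satisfies this error bound for large $q$ and has
$\PP_*(\hA=\cA)\to1$.

\vskip.15in
PBHT attribute the benefit of pre-conditioning to the removal of measurement noise
from $Y$. The formula for $\alpha_q^*$ limits this benefit in the neutral setting.
It is decreasing in $\rho$, and $\rho<\delta$. So if $\delta<1$, even an oracle
that divides $\sigma$ by an arbitrarily large constant leaves the threshold above
its value at $\rho=\delta$.

Step 3 is essential. If $\hat\pi_0$ is replaced by anything bounded away from zero
and $\alpha_q\to0$, the threshold $z$ in Step 4 tends to infinity and only
$o_P(q)$ features are selected. The bound used in Step 3 is optimal in the
following sense.

\result{Corollary 2} Let $Z\sim N(\mu,I_q)$, fix $t>0$, and put
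$\rho=t^2/(1+t^2)$. Call $\hat\pi_0(Z)$ honest if
$\sup_\mu\PP_\mu(q\hat\pi_0<\#\{j:\mu_j=0\})\to0$. When the $\mu_j$ are i.i.d.\
$N(0,t^2)$, every honest bound is at least $(1-o_P(1))\alpha_q^*$. The statistic
(\ref{eq:pihat}), with $t$ in place of $\hat t$, is honest and equals
$(1+o_P(1))\alpha_q^*$.

\vskip.15in
For comparison, the Fourier statistic of Jin (2008) and Carpentier and Verzelen
(2019) estimates the average of $2\{1-\cos(\omega\mu_j)\}/(\omega\mu_j)^2$, with
$\omega$ at most about $\sqrt{\log q}$. At that frequency its mean under the prior
is asymptotic to $\sqrt{2\pi/(t^2\log q)}$. The ratio of $\alpha_q^*$ to this value
is
\[
\Big(\frac{s\tanh s}{2(\cosh s-1)}\Big)^{1/2},
\]
which is less than one for every $t$ and tends to zero as $t\to0$.

\section{Further topics}

Validity in this paper covers all coefficient vectors, but power is computed only
for centered Gaussian coefficients. Lemma 2 uses the fact that two draws from the
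posterior are jointly Gaussian, so other coefficient distributions need a
different argument.

We also need $\lambda>0$. The case $\lambda=0$, $\delta<1$ corresponds to a perfect
pre-conditioner, which returns the true regression function. There $R$ is a
projection and Lemma 2 does not apply. We do not know the threshold in that case.

Finally, Steps 1--4 are designed to show that the lower bound is attained. The
approach to the limit is logarithmic, and we make no claim for them at practical
sample sizes.

\section*{Appendix}

Below, $c$ and $C$ denote positive constants that do not depend on $q$, $\theta$ or
the true $\sigma$, and $\phi$ is the standard normal density.

\subsection*{A.1\quad Standard facts}

Let $\psi_j$ be the Hermite functions. They are an orthonormal basis of $L^2(\R)$,
and $e^{u^2/2}\psi_j(u)$ is a polynomial of degree $j$. Cram\'er's inequality and
the recurrence for $\psi_j'$ give $|\psi_j|\le1$, $|\psi_j'|\le\sqrt{2j+2}$ and
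$|h_l(x)|\le Ce^{x^2/4}$. We use Mehler's formula in two forms, for $0\le w,r<1$:
\begin{align}
\sum_jw^j\psi_j(u)\psi_j(v)&=\frac{1}{\sqrt{\pi(1-w^2)}}
\exp\Big\{-\frac{1-w}{1+w}\frac{(u+v)^2}4-\frac{1+w}{1-w}\frac{(u-v)^2}4\Big\},
\label{eq:M1}\\
\cK_r(x,y):=\sum_lr^lh_l(x)h_l(y)&=\frac{e^{(x^2+y^2)/2}}{\sqrt{1-r^2}}
\exp\Big\{-\frac{(x+y)^2}{4(1+r)}-\frac{(x-y)^2}{4(1-r)}\Big\}.\label{eq:M2}
\end{align}
The first also holds for complex $u,v$.

The Gauss rule for $N(0,1)$ with $N+1$ nodes $u_i$ and weights $m_i>0$ is symmetric
and exact up to degree $2N+1$. By its error formula it does not overestimate any
even moment. For even $N$ it has a node at zero with weight $\Lambda_N$. See
Szeg\H{o} (1975) for this material.

If $\omega$ is uniform on the unit sphere of $\R^m$ and $B$ is symmetric with
$\|B\|\le1$, then
\begin{equation}\label{eq:sphere}
\PP(|\omega^TB\omega-\tr B/m|>x)\le2e^{-cmx^2},\qquad0<x<1 .
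\end{equation}

Let $A$ have i.i.d.\ $N(0,1/q)$ entries, $(\delta+o(1))q$ rows and $q-K$ columns, and
put $M=(AA^T+\lambda I)^{-1}$. With probability $1-O(e^{-cq})$ we have $\|A\|\le C$
and $\tr AA^T\ge cq$. The Marchenko--Pastur law gives, almost surely,
\begin{equation}\label{eq:MP}
\frac{\tr MAA^T}q\to\rho,\quad\frac{\tr M}q\to\frac\rho{1-\rho},\quad
\frac{\tr M^2AA^T}q\to-\rho',\quad\frac{\tr M^2}q\to\frac{-\rho'}{(1-\rho)^2},
\end{equation}
where $\rho'<0$ is the derivative of (\ref{eq:rho}) in $\lambda$. The last two
limits are minus the derivatives of the first two.

\subsection*{A.2\quad Proof of Lemma 1}

Take an even $N\sim(1+\eta)L/(2s)$, and define the positive measure
\[
\nu^\circ=k^{-1/2}\sum_im_i\,e^{(1-1/k)u_i^2/2}\,\delta_{u_i/\sqrt k}.
\]
Its mass at zero is $\Lambda_N/\sqrt k\sim\alpha_q^*/\sqrt{1+\eta}$. We expand its
difference from $N(0,1)$ in the signed measures
$\mu_j(dx)=e^{-x^2/2}\psi_j(\sqrt k\,x)\,dx$.

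\emph{Size of the $\mu_j$.} Fix $r\in(0,1)$, and put
\[
\|\mu_j\|_r^2=\sum_{l\ge0}r^l\Big(\int h_l\,d\mu_j\Big)^2=\iint\cK_r\,d\mu_j\,d\mu_j .
\]
Multiply by $w^j$ and sum, using (\ref{eq:M1}) and (\ref{eq:M2}). The result is a
Gaussian integral that factors in the coordinates $x+y$ and $x-y$. For $0\le w<1$
it gives
\begin{align*}
\sum_jw^j\|\mu_j\|_r^2
&=C\big[\{1+w+k(1+r)(1-w)\}\{1-w+k(1-r)(1+w)\}\big]^{-1/2}\\
&=C_r\big[(1-\vartheta_+w)(1+\vartheta_-w)\big]^{-1/2},\qquad
\vartheta_\pm=\frac{k(1\pm r)-1}{k(1\pm r)+1}.
\end{align*}
Let $\vartheta(r)=\max(|\vartheta_+|,|\vartheta_-|)<1$. The coefficients of the last
series are dominated by those of $C_r(1-\vartheta(r)w)^{-1}$, so
\begin{equation}\label{eq:muj}
\|\mu_j\|_r^2\le C_r\,\vartheta(r)^j .
\end{equation}
The function $\vartheta$ is continuous on $[0,1)$. Since $k(1+\rho)=\coth(s/2)$,
$k(1-\rho)=\tanh(s/2)$ and $k=\coth s$,
\begin{equation}\label{eq:vartheta}
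\vartheta(\rho)=e^{-s},\qquad\vartheta(0)=e^{-2s}.
\end{equation}

\emph{Size of the coefficients.} Let
$e_j=\sum_im_ie^{u_i^2/2}\psi_j(u_i)-(2\pi)^{-1/2}\int\psi_j$. By exactness,
$e_j=0$ for $j\le2N+1$. For $\epsilon>0$, formula (\ref{eq:M1}) with $u=v$ and
$w=e^{-2\epsilon}$ gives
\[
|\psi_j(u)|\le C_\epsilon\,e^{\epsilon j}e^{-(\tanh\epsilon)u^2/2}.
\]
Even moments are not overestimated, so
$\sum_im_ie^{(1-\tanh\epsilon)u_i^2/2}\le(\tanh\epsilon)^{-1/2}$. Hence
$\int|\psi_j|$ and $|e_j|$ are at most $C_\epsilon e^{\epsilon j}$, uniformly in $N$.

\emph{Conclusion.} Fix $l$, and let $f(u)=h_l(u/\sqrt k)e^{-u^2/(2k)}$. Then
\[
\int h_l\,d\nu^\circ-\int h_l\phi
=k^{-1/2}\Big\{\sum_im_ie^{u_i^2/2}f(u_i)-(2\pi)^{-1/2}\int f\Big\}.
\]
The coefficients $\int f\psi_j=\sqrt k\int h_l\,d\mu_j$ decay geometrically by
(\ref{eq:muj}). The Hermite series of $f$ therefore converges uniformly and in
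$L^1$, and the right side equals $\sum_je_j\int h_l\,d\mu_j$. For small $\epsilon$,
Minkowski's inequality gives
\[
\Big\{\sum_{l\ge0}r^l\Big(\int h_l\,d\nu^\circ-1_{l=0}\Big)^2\Big\}^{1/2}
\le\sum_{j>2N+1}|e_j|\,\|\mu_j\|_r\le C_{r,\epsilon}\,\{e^{2\epsilon}\vartheta(r)\}^N .
\]
The term $l=0$ shows that the total mass of $\nu^\circ$ tends to one. Let $\nu_q$ be
its normalization. Then
\[
\chi(r)\le q^{(1+\eta)\log\vartheta(r)/(2s)+o(1)}\to0 .
\]
By (\ref{eq:vartheta}), the leading exponent is $-(1+\eta)/2$ at $r=\rho$ and
$-(1+\eta)$ at $r=0$. Continuity gives (\ref{eq:chi}). \hfill$\Box$

\subsection*{A.3\quad Proof of Lemma 2}

Choose $\bar\rho<1$ with $\|R\|\le\bar\rho$ for large $q$. First let $J$ be empty.

For $a\in(0,1)$, replace $\nu_q$ by the law of $a\xi_1+\sqrt{1-a^2}\,G$, where
$\xi_1\sim\nu_q$. Its density with respect to $N(0,1)$ is $1+D$, where
$D=\sum_{l\ge1}a^l(\int h_l\,d\nu_q)h_l$ is square integrable. Our bound will not
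depend on $a$. As $a\uparrow1$ the law of the observation converges in total
variation, so it is enough to treat the smoothed prior.

Write $Y'=A\xi+\sqrt\lambda\,\varepsilon$ and $D_S(\xi)=\prod_{j\in S}D(\xi_j)$, and
take expectations under the Gaussian prior. The likelihood ratio of $Y'$ is
$\E[\sum_SD_S(\xi)\mid Y']$. Its second moment is
\begin{equation}\label{eq:second}
\sum_{S,S'}\E\,D_S(\xi)D_{S'}(\xi'),
\end{equation}
where $\xi$ and $\xi'$ are conditionally independent draws from the posterior. They
are jointly Gaussian, each is $N(0,I)$, and their cross-covariance is $R$.

Fix $S$ and $S'$. Choose $r(j)\in(0,1)$ for $j\in S\cup S'$, and let
$\Gamma_S=\mathrm{diag}(\sqrt{r(j)}:j\in S)$. We claim that if
$B=\Gamma_S^{-1}R_{SS'}\Gamma_{S'}^{-1}$ has norm at most one, then
\begin{equation}\label{eq:pair}
|\E\,D_S(\xi)D_{S'}(\xi')|\le\prod_{j\in S}\chi(r(j))\prod_{j\in S'}\chi(r(j)).
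\end{equation}
Indeed, there are then jointly Gaussian standard vectors $\zeta,\zeta'$ with
cross-covariance $B$. With independent standard Gaussian $e,e'$, the pair
$(\xi_S,\xi'_{S'})$ has the law of
\[
\big(\Gamma_S\zeta+(I-\Gamma_S^2)^{1/2}e,\ \
\Gamma_{S'}\zeta'+(I-\Gamma_{S'}^2)^{1/2}e'\big).
\]
Averaging over $e$ and $e'$ multiplies the $l$th Hermite coefficient of the $j$th
factor by $r(j)^{l/2}$. That factor then has $L^2$ norm at most $\chi(r(j))$, and the
Cauchy--Schwarz inequality gives (\ref{eq:pair}).

Take $\epsilon=r_0(1-\rho/r_1)$ and the corresponding $c$ from the definition of
regularity. If $|S\cup S'|\le cq$, put $r(j)=r_1$ on $S\cap S'$ and $r(j)=r_0$
elsewhere. Since $\|R_{SS'}-\rho I_{SS'}\|\le\epsilon$, we have
$\|B\|\le\rho/r_1+\epsilon/r_0=1$. These pairs contribute to (\ref{eq:second}) at
most
\[
\sum_{S,S'}\chi(r_1)^{2|S\cap S'|}\chi(r_0)^{|S\triangle S'|}
=\{1+\chi(r_1)^2+2\chi(r_0)\}^q\to1 .
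\]
For the other pairs put $r(j)=\bar\rho$. They contribute at most
$4^q\chi(\bar\rho)^{cq}\to0$. The second moment of the likelihood ratio thus tends
to one, and the total variation distance tends to zero.

Now let $|J|\le2$. Since $I-R=(I+A^TA/\lambda)^{-1}$, deleting the columns $J$ of
$A$ replaces $R$ by
\[
R_{J^cJ^c}+R_{J^cJ}(I-R_{JJ})^{-1}R_{JJ^c}.
\]
Its norm is still at most $\bar\rho$, because $\|A\|$ does not increase. For any pair
$(\epsilon,c)$ in the definition of regularity, the second term has norm at most
$\epsilon^2/(1-\bar\rho)$ on sets of size at most $cq-2$. So regularity holds
uniformly in $J$, and the same argument applies. \hfill$\Box$

\subsection*{A.4\quad Proofs of Theorems 1 and 2}

Write $\theta_\cD=\tau\xi/\sqrt q$ and
$A_0=\bX_\cD(I-\Pi)/\sqrt q=\mathbf{E}(I-\Pi)/\sqrt q$. When $\theta_{\cD^c}=0$,
\begin{equation}\label{eq:split}
Y/\tau=Y'+\bX_\cD\Pi\xi/\sqrt q,\qquad Y'=A_0\xi+\sqrt\lambda\,\varepsilon .
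\end{equation}
Under $\PP_*$, given $\bX$, the vectors $Y'$ and $\Pi\xi$ are independent.

\emph{The design is regular.} The matrix $R$ of $A_0$ equals $U\tilde RU^T$, where
$\tilde R$ has an orthogonally invariant law. Almost surely
$\limsup\|\tilde R\|<1$ and $\tr\tilde R/(q-K)\to\rho$. By (\ref{eq:sphere}), for a
fixed unit vector $x$, the form $x^TRx$ is within $\epsilon$ of
$\|U^Tx\|^2\tr\tilde R/(q-K)$ except with probability $2e^{-c\epsilon^2q}$.

Apply this to $1/4$-nets of the unit spheres of all coordinate subspaces of
dimension $\lfloor c'q\rfloor$. There are at most $(9e/c')^{c'q}$ points, so the union
bound is summable in $q$ when $c'$ is small. On these subspaces
$1-\|U^Tx\|^2=x^T\Pi x\le C_0c'$ by {\bf A2}. The norm of a symmetric matrix is at
most twice the maximum absolute value of its form on a $1/4$-net. Hence $A_0$ is
almost surely regular. We argue conditionally on a regular sequence of designs;
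dominated convergence then removes the conditioning.

\emph{The prior.} Let $\tilde\xi$ have i.i.d.\ $\nu_q$ coordinates, and let
$\xi^\circ\sim N(0,I_q)$ be independent. Put $O_j=1\{\tilde\xi_j=0\}$ and
$\pi_0=\nu_q(\{0\})$. Strong factors may reveal $\Pi\xi$ very precisely, so we correct
that component without moving the zeros. With $H=\mathrm{diag}(1-O_j)$, set
\[
\xi=\tilde\xi+\Delta,\qquad\Delta=HU_0(U_0^THU_0)^{-1}d,\qquad
d=U_0^T(\xi^\circ-\tilde\xi).
\]
Take $\Delta=0$ if $K=0$ or the inverse does not exist. This defines $\PP_\eta$. Note
that $O_j=1$ implies $\theta_j=0$.

By {\bf A2}, $\|I-U_0^THU_0\|\le C_0\sum_jO_j/q=o_P(1)$. The measure $\nu_q$ has mean
zero, and its variance tends to one because $\chi(r)\to0$. So $\|d\|=O_P(1)$. With
probability tending to one, $\Pi\xi=\Pi\xi^\circ$ and
\[
\|(I-\Pi)\Delta\|^2=d^T\{(U_0^THU_0)^{-1}-I\}d=o_P(1).
\]
Thus $\Delta$ shifts the mean of $Y'$ by a vector of norm $o_P(1)$.

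It follows that the law of $(O,Y',\Pi\xi)$ under $\PP_\eta$ is within $o(1)$ in total
variation of the law of
$(O,\,A_0\tilde\xi+\sqrt\lambda\,\varepsilon,\,\Pi\xi^\circ)$. We call the latter
the comparison model. Its last component is independent of the first two. Part (i)
now follows from Lemma 2 and (\ref{eq:split}).

\emph{The zeros cannot be avoided.} We prove (ii) in the comparison model, with
expectation $\E_1$. Under the Gaussian prior, with expectation $\E_0$, the posterior
of $\xi$ given $Y'$ is $N(\hat\xi,I-R)$, where
$\hat\xi=A_0^T(A_0A_0^T+\lambda I)^{-1}Y'\sim N(0,R)$. By Bayes' formula and
regularity, for $|J|\le2$,
\[
\frac{dP_0^J}{dP_0^\emptyset}
=\frac{\exp\{-\hat\xi_J^T(I-R_{JJ})^{-1}\hat\xi_J/2\}}{\det(I-R_{JJ})^{1/2}}
=\prod_{j\in J}\ell_j+o(1),\qquad
\ell_j=\frac{e^{-\hat\xi_j^2/(2(1-\rho))}}{\sqrt{1-\rho}},
\]
uniformly in $J$ and $Y'$. The $\ell_j$ are bounded. Lemma 2 therefore gives
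\begin{equation}\label{eq:moments}
\E_1\Big[f(Y')\prod_{j\in J}O_j\Big]=\pi_0^{|J|}\int f\,dP_1^J
=\pi_0^{|J|}\Big\{\E_0\Big[f(Y')\prod_{j\in J}\ell_j\Big]+o(1)\Big\},
\end{equation}
uniformly over $|J|\le2$ and functions $f$ bounded by a given constant.

Condition on $\xi^\circ$ and on the randomness of the rule, so that
$I_j=1\{j\in\hA\}$ is a function of $Y'$. For $i\ne j$, expand
$\E_1[I_iI_j(O_i-\pi_0\ell_i)(O_j-\pi_0\ell_j)]$ into four terms. By
(\ref{eq:moments}) their leading parts cancel, leaving $o(\pi_0^2)$ uniformly. For
$i=j$ the expectation is $O(\pi_0)$. Since $q\pi_0\to\infty$,
\begin{equation}\label{eq:count}
\sum_{j\in\hA\cap\cD}O_j=\pi_0\sum_{j\in\hA\cap\cD}\ell_j+o_P(q\pi_0).
\end{equation}

Regularity gives $\max_{i,j}|R_{ij}-\rho1_{i=j}|\to0$. By Chebyshev's inequality, the
empirical law of the $\hat\xi_j$ converges in probability to $N(0,\rho)$ under
$P_0^\emptyset$, and hence under $P_1^\emptyset$. Under $N(0,\rho)$ the event
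$|\hat\xi_j|\ge z\sqrt{\rho(1-\rho)}$ has probability $2\tail(z\sqrt{1-\rho})$, and the
integral of $\ell_j$ over it is $2\tail(z)$. So the average of the $\lceil uq\rceil$
smallest $\ell_j$ converges in probability to $\Psi^{-1}(u)$.

By (\ref{eq:count}), on the event $|\hA\cap\cD|\ge uq$ the proportion of indices in
$\hA\cap\cD$ with $O_j=1$ is at least $\pi_0\{\Psi^{-1}(u)-o_P(1)\}$. Selections outside
$\cD$ are all false and can only raise the $\FDP$. Since
$\pi_0/\alpha_q^*\to(1+\eta)^{-1/2}>1-\eta$, part (ii) follows.

\emph{Theorem 2.} Let $\Psi(x)<u\le1$, and choose $\eta$ with
$(1-\eta)\Psi^{-1}(u)>x$. A valid rule has $\PP_\eta(\FDP>\alpha_q)\to0$. By (ii),
$\PP_\eta(|\hA\cap\cD|\ge uq)\to0$. By (i) the same holds under $\PP_*$, where
$\cA=\cD$. \hfill$\Box$

\subsection*{A.5\quad Proof of Lemma 3}

Put $f(u)=e^{-u^2/2}Q_N(u)^2=\sum_{j\le2N}f_j\psi_j(u)$, so that
$F(x)=e^{x^2/2}f(\sqrt k\,x)$. We have $f\ge0$, $f(0)=1$ and
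$\int f=\sqrt{2\pi}\,\Lambda_N$. This gives $\E F(G)=\Lambda_N/\sqrt k$ and
$|f_j|\le\sqrt{2\pi}$. Hence $|f'|\le CN^2$, which gives the lower bound on $F$.

Apply (\ref{eq:M1}) with $w=e^{-2s}$, $u=\sqrt k(x+\mathrm{i}y)$ and $v=\bar u$. It
gives $\sum_je^{-2sj}|\psi_j(u)|^2=Ce^{-x^2+k^2y^2}$. By the Cauchy--Schwarz
inequality,
\[
|F(x+\mathrm{i}y)|\le C\sqrt N\,e^{2sN}e^{(k^2-1)y^2/2}.
\]
Now $(k^2-1)/t^2=1/(1+\cosh s)<1/2$. So $g$ is well defined, analytic, and bounded by
$C\sqrt Ne^{2sN}$ on the strip $|\mathrm{Im}\,z|\le1$. Cauchy's estimate bounds $g'$
on $\R$, and $g$ is real there by the symmetry of $G$. If $G'$ is an independent copy
of $G$, then $G+\mathrm{i}G'$ is rotation invariant. The mean value property gives
\[
\E\,g(tx+G)=\E\,F\big(x+(G+\mathrm{i}G')/t\big)=F(x).
\]

It remains to bound the second moment. Let $m$ be the $N(0,1+t^2)$ density, and put
$\varphi_x(z)=\phi(z-tx)/m(z)$. In $L^2(m)$ we have
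$\langle g,\varphi_x\rangle=F(x)$, and a Gaussian integral gives
$\langle\varphi_x,\varphi_y\rangle=\cK_\rho(x,y)$. Since $k\tanh(s/2)=1/(1+\rho)$ and
$k\coth(s/2)=1/(1-\rho)$, comparison of (\ref{eq:M1}) with (\ref{eq:M2}) shows that
\[
\cK_\rho(x,y)=c_s\sum_je^{-sj}\,e^{x^2/2}\psi_j(\sqrt k\,x)\,
e^{y^2/2}\psi_j(\sqrt k\,y),\qquad c_s=k\sqrt{\pi(1-e^{-2s})}.
\]
For any finite combination $\varphi=\sum_ia_i\varphi_{x_i}$, the Cauchy--Schwarz
inequality now gives
\[
\langle g,\varphi\rangle^2
=\Big\{\sum_{j\le2N}f_j\sum_ia_ie^{x_i^2/2}\psi_j(\sqrt k\,x_i)\Big\}^2
\le c_s^{-1}\Big(\sum_{j\le2N}f_j^2e^{sj}\Big)\|\varphi\|^2 .
\]
Such combinations are dense in $L^2(m)$, by completeness of the normal location
family. Hence $\|g\|^2\le CNe^{2sN}$. \hfill$\Box$

\subsection*{A.6\quad Proof of Theorem 3}

\emph{Independent observations.} Fix a value of $\hat t$ in $[t/2,2t]$. The choice of
$N$ gives $e^{2\hat sN}\le qL^{-10}$. By Lemma 3,
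\[
|g|+|g'|\le CqL^{-9},\qquad\E\,g\big(\sqrt{1+\hat t^{\,2}}\,G\big)^2\le CqL^{-9}.
\]
For large $q$, then, $\kappa|g|\le1/2$, $|\tilde g|\le2|g|$, and $\tilde g$ is
$q$-Lipschitz. Since $e^{-x-x^2}\le1-x$ for $|x|\le1/2$, any random variable $Z'$ has
$\E e^{-\kappa\tilde g(Z')}\le e^{-\kappa\E g(Z')}$. For independent
$Z_1',\ldots,Z_q'$ with arbitrary laws, Markov's inequality gives
\begin{equation}\label{eq:self}
\PP\Big(\frac1q\sum_j\E g(Z_j')>\frac1q\sum_j\tilde g(Z_j')+L^{-2}\Big)\le e^{-L^2}.
\end{equation}
If the $Z_j'$ are i.i.d.\ $N(0,1+\hat t^{\,2})$, then
$\E\tilde g(Z_j')\le\Lambda_N\hat k^{-1/2}+CL^{-5}$. Bernstein's inequality gives
\begin{equation}\label{eq:bern}
\PP\Big(\frac1q\sum_j\tilde g(Z_j')>\Lambda_N\hat k^{-1/2}+L^{-2}\Big)\le e^{-cL^5}.
\end{equation}

\emph{From the sphere to independent observations.} Let $\omega$ be uniform on the unit
sphere of a subspace of $\R^q$ of codimension at most $K+1$, and let
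$\mathbf{G}\sim N(0,I_q)$. For every Borel set $\mathcal{S}$,
\begin{equation}\label{eq:transfer}
\PP(\sqrt q\,\omega\in\mathcal{S})\le
q^C\,\PP\big(\mathrm{dist}(\mathbf{G},\mathcal{S})\le q^{-3}\big).
\end{equation}
To see this, write $\mathbf{G}=\varrho\,\omega+\mathbf{G}_\perp$, where $\varrho$ is a
chi variable, $\mathbf{G}_\perp$ is orthogonal to the subspace, and the three parts are
independent. The event $|\varrho-\sqrt q|+\|\mathbf{G}_\perp\|\le q^{-3}$ is independent
of $\omega$ and has probability at least $q^{-C}$.

\emph{The law of $Z$.} Fix any $\theta$ and $\sigma$. Put $b=U^T\theta_\cD$,
$\gamma=U_0^T\theta_\cD$, $\sigma_1^2=\sigma^2+\|\theta_{\cD^c}\|^2$ and
$\varsigma^2=\|b\|^2+\sigma_1^2$. The matrix $\bX_\cD U$ has i.i.d.\ $N(0,1)$ entries and
is independent of $T$. So $A$ has i.i.d.\ $N(0,1/q)$ entries, and
\[
y=\sqrt q\,Ab+\sigma_1\varepsilon',\qquad
\hat\gamma\mid T\sim N\big(\gamma,\varsigma^2(T^TT)^{-1}\big),
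\]
with $\varepsilon'$ standard Gaussian and independent of $A$.

The procedure does not depend on the choice of basis $U$. Choose it so that $b$ lies
along the first coordinate axis, and write $A=(a_1,A_2)$. Multiplying $A_2$ on the
right by an orthogonal matrix preserves its law and does not change $a_1$, $y$ or
$AA^T$. Therefore
\begin{equation}\label{eq:Z}
Z=\mu+v\sqrt q\,\omega,\qquad
\|\mu\|=(1+q^{-1/4})\frac{|a_1^T\tilde y|}{\hat\sigma},\qquad
v=(1+q^{-1/4})\frac{\|A_2^T\tilde y\|}{\sqrt q\,\hat\sigma}.
\end{equation}
Here $\mu$ is a multiple of the first column of $U$. The vector $\omega$ is uniform on
the unit sphere of the span of the other columns, and is independent of $(\mu,v)$. Since
$\|Z\|^2=\|\mu\|^2+qv^2$, the value $\hat t$ is a function of $(\mu,v)$.

Let $M_2=(A_2A_2^T+\lambda I)^{-1}$. Then $\tilde y=M_2e$, where
$e=y-a_1a_1^T\tilde y$ lies in the plane spanned by $y$ and $a_1$. That plane is
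independent of the orthogonally invariant matrix $A_2A_2^T$. Apply (\ref{eq:sphere}) to
an orthonormal basis of the plane and to the normalized sum of its two vectors. By
polarization, with probability $1-O(1/q)$,
\[
\|A_2^T\tilde y\|^2=\|e\|^2\Big\{\frac{\tr M_2^2A_2A_2^T}{n-K}+O(q^{-1/3})\Big\},\qquad
\|\tilde y\|^2=\|e\|^2\Big\{\frac{\tr M_2^2}{n-K}+O(q^{-1/3})\Big\}.
\]
By interlacing, the traces differ by $O(1)$ from $\tr M^2AA^T$ and $\tr M^2$. These are of
order $q$ when $\|A\|\le C$ and $\tr AA^T\ge cq$. Hence, with probability $1-O(1/q)$,
\begin{equation}\label{eq:v}
1\le v\le1+2q^{-1/4}.
\end{equation}

\emph{The checks in Step 2.} With probability $1-O(1/q)$ we also have
\[
cq\varsigma^2\le\|y\|^2\le Cq\varsigma^2,\quad\hat\sigma\ge c\varsigma,\quad
|a_1^TM\varepsilon'|\le CL,\quad\|\hat\gamma-\gamma\|\le C\varsigma L/\sqrt q .
\]
The last bound uses that the rows of $T$ have covariance at least $I_K$. Since
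$0\le a_1^TMa_1\le1$, we get $\|\mu\|\le C(\sqrt q\,\|b\|/\varsigma+L)$.

Suppose that both checks pass on this event. The first gives
$\|\mu\|^2=q(1+\hat t^{\,2}-v^2)\ge cq$, and so $\|b\|\ge c\varsigma$. The second then
gives
\begin{equation}\label{eq:gamma}
b\ne0,\qquad\|\gamma\|\le CL\|b\|/\sqrt q .
\end{equation}
If $\theta$ violates (\ref{eq:gamma}), the output is therefore empty with probability
$1-O(1/q)$. For (\ref{eq:valid}) we may assume (\ref{eq:gamma}).

\emph{Validity.} Condition on $(\mu,v)$, with (\ref{eq:v}) holding and
$\hat t\in[t/2,2t]$. Let $\mathcal{N}=\cD\setminus\cA$. The vector $\mu$ is a multiple of
$Ub=\theta_\cD-U_0\gamma$, and $\|\mu\|\le C\sqrt q$. For $j\in\mathcal{N}$, {\bf A2} and
(\ref{eq:gamma}) give
\begin{equation}\label{eq:null}
|\mu_j|\le\|\mu\|\,\Pi_{jj}^{1/2}\,\|\gamma\|/\|b\|\le q^{-1/4}.
\end{equation}

Put $Z'=\mu+v\mathbf{G}$. Since $v\ge1$, Lemma 3 gives
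\[
\E g(Z_j')=\E F\big((\mu_j+\sqrt{v^2-1}\,G)/\hat t\,\big).
\]
This is nonnegative for all $j$, and at least $1-CL^2q^{-1/8}$ for $j\in\mathcal{N}$. We
apply (\ref{eq:self}) to $Z'$. We also apply the Dvoretzky--Kiefer--Wolfowitz inequality
to $(|G_j|)_{j\in\mathcal{N}}$, with deviation $q^{3/4}$ in the counts. Together they show
that, except with probability $O(e^{-L^2})$, every vector $Z''$ within $2q^{-3}$ of $Z'$
satisfies
\[
\frac{|\mathcal{N}|}q\le\frac1q\sum_j\tilde g(Z_j'')+2L^{-2},\qquad
\#\{j\in\mathcal{N}:|Z_j''|\ge z\}\le2|\mathcal{N}|\tail(z)+Cq^{3/4}
\ \ \mbox{for all }z\ge0 .
\]
By (\ref{eq:transfer}) and (\ref{eq:Z}), $Z$ itself satisfies both inequalities except
with probability $O(q^Ce^{-L^2})$. Every $S_z$ then contains at most
$q\{2\hat\pi_0\tail(z)+L^{-2}\}$ irrelevant features. This proves (\ref{eq:valid}).

\emph{Power.} Under $\PP_*$ we have $b\sim N(0,\tau^2I/q)$, so
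$\tilde y\sim N(0,\tau^2M)$ given $A$. By (\ref{eq:MP}) and Chebyshev's inequality,
\[
\frac{\|Z\|^2}q=(1+o_P(1))\,\frac{\tr(MAA^T)\,\tr(M^2)}{\tr(M)\,\tr(M^2AA^T)}
\to\frac1{1-\rho}=1+t^2
\]
in probability. Also $\|\hat\gamma\|=O_P(q^{-1/2})$, while $L\|y\|/q$ is of order
$Lq^{-1/2}$. So $\hat t\to t$ in probability, and both checks pass with probability
tending to one.

The prior of $b$ is rotation invariant. Given $\|Z\|$, the direction of $Z$ is therefore
uniform in the range of $U$. By (\ref{eq:bern}) and (\ref{eq:transfer}), with probability
tending to one,
\[
\hat\pi_0\le\Lambda_N\hat k^{-1/2}+4L^{-2}=(1+o_P(1))\,\alpha_q^* .
\]
Uniformity of the direction also gives $|S_z|/q\to2\tail(z\sqrt{1-\rho})$ in probability,
for each $z$. Since $L^{-2}=o(\alpha_q^*)$, every fixed $z$ with
$\tail(z)<x\tail(z\sqrt{1-\rho})$ is admissible in Step 4 with probability tending to one.
This gives the fraction $\Psi(x)$. If $x>1$, then $z=0$ is admissible and $\hA=\cD=\cA$.
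\hfill$\Box$

\subsection*{A.7\quad Proof of Proposition 1}

Let $\widehat\cD$ consist of the columns whose uncentered sample correlation with some other
column exceeds $3\sqrt{\log p/n}$ in absolute value. A pair involving a column outside $\cD$
exceeds this level with probability at most $2p^{-9/2}$. For $j\in\cD$, {\bf A3} gives
$\sum_{l\ne j}(w_j^Tw_l)^2\ge cq$. So some population correlation involving $j$ is bounded
away from zero, and it is missed with probability $O(e^{-cn})$. Thus
$\PP(\widehat\cD\ne\cD)=O(1/q)$, and we may analyze the rule that is given $\cD$.

Let $\Sigma=I+WW^T$. Compute its sample version $\widehat\Sigma$ from the first
$n_1=\lceil n/L\rceil$ rows, and let $\widehat\Pi$ project onto the top $K$ eigenvectors. Run
Steps 1--4 on the remaining rows, with $U_0$ and $U$ defined from $\widehat\Pi$. We have
$\E\|\widehat\Sigma-\Sigma\|_F^2\le2(\tr\Sigma)^2/n_1\le Cq^2/n_1$, and the eigenvalue gap is
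at least $c_1q$. By the Davis--Kahan theorem and Markov's inequality,
$\epsilon_q:=\|\widehat\Pi-\Pi\|\le L/\sqrt q$ with probability $1-O(1/L)$. Condition on first
rows for which this holds.

Write $\Sigma^{-1}=I-H$, where $0\preceq H\preceq\Pi$. Gaussian conditioning gives
$\bX_\cD U=TB+\mathbf{E}'$, where $\mathbf{E}'$ is independent of $T$, its rows have covariance
$(I-U^THU)^{-1}$, and $B^T=(I-U^THU)^{-1}U^THU_0$. The matrix $U^THU$ has rank at most $K$ and
norm at most $\epsilon_q^2$, and $\|B\|\le2\epsilon_q$. By Pinsker's inequality, replacing the
row covariance of $\mathbf{E}'$ by $I$ changes the law of the data by
$O(\sqrt n\,\epsilon_q^2)=o(1/L)$ in total variation.

After this replacement $(A,y)$ has the law used in A.6, with $n-n_1$ in place of $n$, because
$PT=0$. Two things change. First, $\hat\gamma$ is centered at $\gamma+Bb$. We have
$\|Bb\|\le2L\|b\|/\sqrt q$, so (\ref{eq:gamma}) still follows from the checks. Under $\PP_*$ we
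have $\E\|Bb\|^2=\tau^2\|B\|_F^2/q=o(1/q)$, so the checks still pass. Second,
$\widehat\Pi_{jj}^{1/2}\le\Pi_{jj}^{1/2}+\epsilon_q\le CL/\sqrt q$, which is enough for
(\ref{eq:null}). The rest of A.6 is unchanged. \hfill$\Box$

\subsection*{A.8\quad Proofs of the corollaries}

For Corollary 1, Theorem 1 with $u=1$ gives
\[
x\alpha_q^*\ge\E_\eta\,\FDP\ge(1-\eta)\,\alpha_q^*\,\{\PP_*(\hA\supseteq\cD)-o(1)\},
\]
and $\eta$ is arbitrary. For $x>1$, use Theorem 3 at level $x'\alpha_q^*$ with $1<x'<x$. The
expected $\FDP$ is at most $x'\alpha_q^*+O(1/q)$.

For Corollary 2, apply Lemma 2 with $A=I$ and $\lambda=t^{-2}$, so that $R=\rho I$. The law of
$Z$ under the Gaussian prior is within $o(1)$ of its law when the $\mu_j/t$ are i.i.d.\ $\nu_q$.
Under the latter, the proportion of zeros is $(1+o_P(1))\alpha_q^*/\sqrt{1+\eta}$. As $\eta$ is
arbitrary, this gives the lower bound. Honesty of (\ref{eq:pihat}) follows from (\ref{eq:self}),
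since $F\ge0$ and $F(0)=1$. The upper bound on its size follows from (\ref{eq:bern}).
\hfill$\Box$

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ahn, T., Lin, L. and Mei, S. (2022). Near-optimal multiple testing in Bayesian linear models
with finite-sample FDR control. arXiv:2211.02778.

Bair, E., Hastie, T., Paul, D. and Tibshirani, R. (2006). Prediction by supervised principal
components. \emph{J. Amer. Statist. Assoc.} {\bf 101}.

Bayati, M., Erdogdu, M. and Montanari, A. (2013). Estimating LASSO risk and noise level.
\emph{Adv. Neural Inf. Process. Syst.} {\bf 26}.

Bellec, P. and Zhang, C.-H. (2023). Debiasing convex regularized estimators and interval
estimation in linear models. \emph{Ann. Statist.} {\bf 51}.

Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and
powerful approach to multiple testing. \emph{J. Roy. Statist. Soc. B} {\bf 57}.

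Brennan, J., Korlakai Vinayak, R. and Jamieson, K. (2020). Estimating the number and effect
sizes of non-null hypotheses. \emph{Proc. ICML}. arXiv:2002.07297.

Cai, T. and Jin, J. (2010). Optimal rates of convergence for estimating the null density and
proportion of nonnull effects in large-scale multiple testing. \emph{Ann. Statist.} {\bf 38}.

Cai, T., Jin, J. and Low, M. (2007). Estimation and confidence sets for sparse normal mixtures.
\emph{Ann. Statist.} {\bf 35}.

Cai, T. and Low, M. (2011). Testing composite hypotheses, Hermite polynomials and optimal
estimation of a nonsmooth functional. \emph{Ann. Statist.} {\bf 39}.

Carpentier, A. and Verzelen, N. (2019). Adaptive estimation of the sparsity in the Gaussian
vector model. \emph{Ann. Statist.} {\bf 47}. arXiv:1703.00167.

Carpentier, A. and Verzelen, N. (2021). Optimal sparsity testing in linear regression model.
\emph{Bernoulli} {\bf 27}.

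Donoho, D. (1988). One-sided inference about functionals of a density. \emph{Ann. Statist.}
{\bf 16}.

Jin, J. (2008). Proportion of non-zero normal means: universal oracle equivalences and uniformly
consistent estimators. \emph{J. Roy. Statist. Soc. B} {\bf 70}.

Karvonen, T., Oates, C. and Girolami, M. (2021). Integration in reproducing kernel Hilbert spaces
of Gaussian kernels. \emph{Math. Comp.} {\bf 90}. arXiv:2004.12654.

Karvonen, T. and S\"arkk\"a, S. (2019). Gaussian kernel quadrature at scaled Gauss--Hermite nodes.
\emph{BIT Numer. Math.} {\bf 59}.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression
function. \emph{Probab. Theory Related Fields} {\bf 113}.

Paul, D., Bair, E., Hastie, T. and Tibshirani, R. (2008). ``Pre-conditioning'' for feature selection
and regression in high-dimensional problems. \emph{Ann. Statist.} {\bf 36}. Numbering follows
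arXiv:math/0703858.

Storey, J. (2002). A direct approach to false discovery rates. \emph{J. Roy. Statist. Soc. B}
{\bf 64}.

Su, W., Bogdan, M. and Cand\`es, E. (2017). False discoveries occur early on the Lasso path.
\emph{Ann. Statist.} {\bf 45}.

Szeg\H{o}, G. (1975). \emph{Orthogonal Polynomials}, 4th edn. American Mathematical Society.

Wang, S., Weng, H. and Maleki, A. (2020). Which bridge estimator is the best for variable selection?
\emph{Ann. Statist.} {\bf 48}.

Wu, Y. and Verd\'u, S. (2010). The impact of constellation cardinality on Gaussian channel capacity.
\emph{Proc. 48th Allerton Conference}.

\endgroup
\end{document}
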